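\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}

\begin{document}
\title{On a Short Proof of the Infinite Flow Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider products of independent random stochastic matrices that have weak
feedback property and a positive common steady state in expectation. For such
a model, the infinite flow theorem of Touri and Nedi\'c asserts that four
properties are equivalent: ergodicity, infinite flow, and the same two
properties for the expected model. We give a short, self-contained proof of
this theorem under its original assumptions. The proof uses a piecewise linear
Lyapunov function whose expected decrease controls the differences between
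agent values, rather than their squares. One telescoping sum then shows both
that the values converge and that, under infinite flow, their limits agree.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Many decentralized algorithms let each agent repeatedly replace its value by a
random weighted average of the values in the network. For the agents to agree
in the limit, from any starting time and state, every group of agents has to
exchange an infinite total weight with the others. Touri and
Nedi\'c~\cite{TN11} named this the infinite flow property. Their infinite flow
theorem (\cite{TN11}, Theorem~7) concerns independent models with weak
feedback property and a positive common steady state in expectation. It says
that, for these models, infinite flow is also sufficient for ergodicity, and
that either property can be tested on the expected matrices.

In this paper, we give a simpler proof of that theorem, which is stated below
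as Theorem~\ref{thm:main}. Under its assumptions, we show that the dynamics
$x(k+1)=W(k)x(k)$ satisfies
\begin{equation}\label{eqn:goal}
\sum_{k}\EXP{W_{ij}(k)+W_{ji}(k)}\,\EXP{|x_i(k)-x_j(k)|}<\infty
\qquad\hbox{for all $i\ne j$}.
\end{equation}
Little remains to be done after this. These sums bound the expected distance
traveled by each agent, so the values converge. They also show that two agents
with different limits can exchange only a finite expected flow.

The contributions of the paper are:
1) a Lyapunov function that yields~\eqref{eqn:goal} through two brief one-step
inequalities (Lemmas~\ref{lemma:threshold} and~\ref{lemma:lyapunov});
2) a proof of the full theorem that needs only independence and the monotone
and bounded convergence theorems from probability theory;
3) as a by-product, the finiteness of the expected length of the trajectories
of the same models, with or without infinite flow.

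The earlier proofs of the full theorem that we know of use a quadratic
Lyapunov function, which gives~\eqref{eqn:goal} with \emph{squared}
differences. Such an estimate does not directly bound the length of a
trajectory, and a second argument is needed. In~\cite{TN11} (Lemmas~1, 11
and~12 and Theorem~6), time is divided into windows, the state is sorted at
the start of each window, and the decrease over the window is compared with
the cubes of the gaps between consecutive values. Martingale convergence and
the three-series theorem are used as well. The shortest earlier proof known to
us is that of~\cite{TN14} (Theorem~4), which covers a larger class of models.
Its second argument (Lemma~3 there) locates a gap in the sorted state, shows
that the gap survives until a fixed amount of flow has crossed it, and repeats
this over infinitely many disjoint time intervals. The present proof replaces
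the quadratic estimate by one of comparable length, and does away with the
second argument altogether. Another route, for deterministic chains, is due to
Bolouki and Malham\'e~\cite{BM}; it relies on Sonin's decomposition-separation
theorem.

The idea of seeking an estimate without squares is not new. Hendrickx and
Tsitsiklis~\cite{HT} obtained one for continuous-time cut-balanced systems
from weighted sums of the sorted values. Touri and Langbort~\cite{TL} used
such sums for balanced random models whose diagonal entries are almost surely
bounded below by a positive constant. Closest to this paper is the work of
Brossard and Leuridan (\cite{BL}, Theorem~8), who telescoped the function
$\sum_{i,j}|x_i-x_j|$ to prove finite variation for deterministic doubly
stochastic chains with the same diagonal bound. These results do not cover the
infinite flow theorem, whose assumptions hold only in expectation and allow
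all diagonal entries to vanish (\cite{TN11}, Example~5).

Our building blocks are also classical. The decrease of convex functions under
averaging is basic in majorization theory~\cite{HLP}, and it was used for
random models in~\cite{TN14} (Theorem~2). Each term of our Lyapunov function
is a value of a Lorenz curve, written as a minimum in the manner
of~\cite{RU,OR}. What we add is the observation that finitely many such minima
account for the decrease at every threshold, in particular at the midpoint of
any two agent values. None of the cited results is used in the proofs.

The remaining sections proceed as follows. Section~\ref{sec:problem} gives the
definitions, and Section~\ref{sec:basic} proves the implications that hold for
every independent model. Section~\ref{sec:lyapunov} constructs the Lyapunov
function. Section~\ref{sec:flow} derives the infinite flow theorem, and
Section~\ref{sec:conclusion} comments on the scope of the argument.

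\noindent{\bf Notation and Basic Terminology.}
Let $[m]=\{1,\ldots,m\}$. A set $S\subseteq[m]$ has complement $\bar S$, and it
is \emph{nontrivial} if neither $S$ nor $\bar S$ is empty. The standard basis
of $\mathbb{R}^m$ is $e_1,\ldots,e_m$, and $e=e_1+\cdots+e_m$. We put
$\|x\|_\infty=\max_i|x_i|$ and $s^+=\max\{s,0\}$. A \emph{stochastic} vector
has nonnegative entries summing to one, and a stochastic matrix has stochastic
rows. For a stochastic vector $\pi$, let $\pi(S)=\sum_{\ell\in S}\pi_\ell$ and
$\pi_{\min}=\min_\ell\pi_\ell$. The $i$th column of a matrix $W$ is $W^i$, and
the \emph{flow} of $W$ across $S$ is
\[W_S=\sum_{i\in S,\,j\in\bar S}(W_{ij}+W_{ji}).\]
Statements in the cited papers are numbered as in their arXiv versions.

\section{Problem Formulation and Terminology}\label{sec:problem}

A \emph{random model} is a sequence $\{W(k)\}_{k\ge0}$ of random $m\times m$
stochastic matrices. It is \emph{independent} if these matrices are
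independent; their distributions may vary with $k$. Its \emph{expected model}
is the deterministic chain of the matrices $\bar W(k)=\EXP{W(k)}$. Given a
starting time $t\ge0$ and a deterministic state $x(t)\in[0,1]^m$, we consider
the dynamics
\begin{equation}\label{eqn:dynamics}
x(k+1)=W(k)x(k)\qquad\hbox{for $k\ge t$}.
\end{equation}
The state stays in $[0,1]^m$. For an independent model, $x(k)$ is independent
of $W(k)$. The following notions are those of~\cite{TN11}.

\begin{definition}
A deterministic chain $\{A(k)\}$ of stochastic matrices is \emph{ergodic} if,
for every $t\ge0$, the product $A(k)\cdots A(t)$ converges as $k\to\infty$ to
a matrix with identical rows. It has \emph{infinite flow property} if
$\sum_{k=0}^\infty A_S(k)=\infty$ for every nontrivial $S$. A random model has
one of these properties if almost all of its realizations do.
\end{definition}

\begin{definition}
A stochastic vector $\pi$ is a \emph{common steady state in expectation} of a
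random model if $\pi^T\bar W(k)=\pi^T$ for all $k$. The model has \emph{weak
feedback property} if, for some $\gamma>0$,
\begin{equation}\label{eqn:feedback}
\EXP{(W^i(k))^TW^j(k)}\ge\gamma\left(\bar W_{ij}(k)+\bar W_{ji}(k)\right)
\qquad\hbox{for all $k\ge0$ and $i\ne j$}.
\end{equation}
\end{definition}

\section{Infinite Flow, Ergodicity and the Expected Model}\label{sec:basic}

We begin with the easy implications. They are known, and we prove them to keep
the paper self-contained. The first is Theorem~1 of~\cite{TN11}; the argument
is a condensed form of the perturbation estimate in~\cite{TN12}.

\begin{lemma}\label{lemma:necessary}
An ergodic deterministic chain $\{A(k)\}$ has infinite flow property.
\end{lemma}

\begin{proof}
Let $S$ be nontrivial and let $u=\sum_{i\in S}e_i$. For a stochastic matrix
$A$, the $i$th entry of $Au-u$ equals $-\sum_{j\in\bar S}A_{ij}$ if $i\in S$,
and $\sum_{j\in S}A_{ij}$ otherwise. Hence, for every vector $z$,
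\[\|Az-u\|_\infty\le\|A(z-u)\|_\infty+\|Au-u\|_\infty\le\|z-u\|_\infty+A_S.\]
By induction, $\|A(k)\cdots A(t)u-u\|_\infty\le\sum_{s=t}^kA_S(s)$. As
$k\to\infty$, the vector $A(k)\cdots A(t)u$ tends to a multiple of $e$, which
is at distance at least $1/2$ from $u$. Thus every tail of the series
$\sum_sA_S(s)$ is at least $1/2$, and the series diverges.
\end{proof}

Both properties pass from a model to its expected model
(see~\cite{TN11} and, for ergodicity, \cite{TJ,FZ}).

\begin{lemma}\label{lemma:expected}
If an independent model has infinite flow property, then so does its expected
model. If it is ergodic, then so is its expected model.
\end{lemma}

\begin{proof}
The first claim follows from $\sum_k\bar W_S(k)=\EXP{\sum_kW_S(k)}$. For the
second, independence gives $\bar W(k)\cdots\bar W(t)=\EXP{W(k)\cdots W(t)}$.
By bounded convergence, this tends to the expectation of a matrix with
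identical rows.
\end{proof}

\section{Lyapunov Function for a Steady State in Expectation}
\label{sec:lyapunov}

In this section, we study a single step of the dynamics. We fix a stochastic
vector $\pi$, a random stochastic matrix $W$ with $\pi^T\EXP{W}=\pi^T$, and a
deterministic vector $x\in[0,1]^m$.

\subsection{Decrease at a Fixed Threshold}

For a vector $y\in[0,1]^m$ and a threshold $c\in[0,1]$, let
\[h(y,c)=\sum_{\ell=1}^m\pi_\ell\max\{y_\ell,c\},\qquad
\Delta(c)=h(x,c)-\EXP{h(Wx,c)}.\]

\begin{lemma}\label{lemma:threshold}
We have $\Delta(c)\ge0$ for all $c\in[0,1]$. Moreover, for all $i\ne j$,
\[\Delta\!\left(\frac{x_i+x_j}{2}\right)\ge
\frac{\pi_{\min}}{2}\,\EXP{(W^i)^TW^j}\,|x_i-x_j|.\]
\end{lemma}

\begin{proof}
Let $v_\ell=\sum_rW_{\ell r}\max\{x_r,c\}$. Since $\pi^T\EXP{W}=\pi^T$, we
have $h(x,c)=\EXP{\sum_\ell\pi_\ell v_\ell}$. Also,
$v_\ell-\max\{(Wx)_\ell,c\}$ is the smaller of $v_\ell-(Wx)_\ell$ and
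$v_\ell-c$. Therefore,
\[\Delta(c)=\EXP{\sum_{\ell}\pi_\ell\min\left\{
\sum_rW_{\ell r}(c-x_r)^+,\ \sum_rW_{\ell r}(x_r-c)^+\right\}}\ge0.\]
Now let $c=(x_i+x_j)/2$, where by symmetry we may assume $x_i\le x_j$. Keep
only the term $r=i$ in the first inner sum and $r=j$ in the second. The
minimum is then at least
$\frac12\min\{W_{\ell i},W_{\ell j}\}\,|x_i-x_j|
\ge\frac12W_{\ell i}W_{\ell j}\,|x_i-x_j|$.
Summing over $\ell$ and using $\pi_\ell\ge\pi_{\min}$ gives the claim.
\end{proof}

\subsection{One Function for All Thresholds}

The midpoint in Lemma~\ref{lemma:threshold} moves with the state, so these
decreases do not telescope along a trajectory. However, whatever the state,
the slopes of the convex piecewise linear function $h(y,\cdot)$ are among the
finitely many numbers $\pi(S)$. We therefore keep track of one supporting line
for each of these slopes, and add up their intercepts:
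\begin{equation}\label{eqn:U}
U_S(y)=\min_{b\in[0,1]}\bigl(h(y,b)-\pi(S)\,b\bigr),\qquad
U(y)=\sum_{S\subseteq[m]}U_S(y).
\end{equation}
The sum includes $S=\emptyset$ and $S=[m]$. The function $U$ is continuous on
$[0,1]^m$, and $0\le U\le2^m$ because $b\le h(y,b)\le1$.

\begin{lemma}\label{lemma:lyapunov}
For every $c\in[0,1]$, we have $U(x)-\EXP{U(Wx)}\ge\Delta(c)$.
\end{lemma}

\begin{proof}
If $b$ attains the minimum defining $U_S(x)$, then
\[\EXP{U_S(Wx)}\le\EXP{h(Wx,b)}-\pi(S)\,b=U_S(x)-\Delta(b).\]
Since $\Delta\ge0$, no term of $U$ increases in expectation. It thus suffices
to find one set $S$ for which the minimum is attained at $b=c$. Take
$S=\{\ell\mid x_\ell\le c\}$. Bounding $\max\{x_\ell,b\}$ from below by $b$
for $\ell\in S$, and by $x_\ell$ for $\ell\in\bar S$, we get
\[h(x,b)-\pi(S)\,b\ge\sum_{\ell\in\bar S}\pi_\ell x_\ell
\qquad\hbox{for all $b$},\]
with equality at $b=c$.
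\end{proof}

\section{Model with Infinite Flow}\label{sec:flow}

We now sum the one-step inequalities over time, and then collect the
implications.

\subsection{Sufficient Condition for Ergodicity}

\begin{theorem}\label{thm:sufficient}
Consider an independent model $\{W(k)\}$ with weak feedback property and a
common steady state $\pi>0$ in expectation. If the expected model has infinite
flow property, then the model is ergodic.
\end{theorem}

\begin{proof}
Fix $t\ge0$ and $x(t)\in[0,1]^m$ in~\eqref{eqn:dynamics}, and let $i\ne j$.
Since $W(k)$ is independent of $x(k)$, Lemmas~\ref{lemma:threshold}
and~\ref{lemma:lyapunov} apply conditionally on $x(k)$. Together
with~\eqref{eqn:feedback}, they give
\[\frac{\gamma\pi_{\min}}{2}\left(\bar W_{ij}(k)+\bar W_{ji}(k)\right)
\EXP{|x_i(k)-x_j(k)|}\le\EXP{U(x(k))}-\EXP{U(x(k+1))}.\]
Summing over $k$ and using $0\le U\le2^m$, we obtain
\begin{equation}\label{eqn:sum}
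\sum_{k=t}^\infty\left(\bar W_{ij}(k)+\bar W_{ji}(k)\right)
\EXP{|x_i(k)-x_j(k)|}\le\frac{2^{m+1}}{\gamma\pi_{\min}}.
\end{equation}
We have $x_i(k+1)-x_i(k)=\sum_{j\ne i}W_{ij}(k)(x_j(k)-x_i(k))$. Hence, by
independence and~\eqref{eqn:sum},
\begin{equation}\label{eqn:length}
\EXP{\sum_{k=t}^\infty|x_i(k+1)-x_i(k)|}
\le\sum_{j\ne i}\sum_{k=t}^\infty\bar W_{ij}(k)\,\EXP{|x_i(k)-x_j(k)|}<\infty.
\end{equation}
Consequently, $x(k)$ converges almost surely to a random vector $x^*$.

Let $S=\{i\mid x_i^*=x_1^*\hbox{ almost surely}\}$. This is a deterministic
set containing $1$. For $i\in S$ and $j\in\bar S$, bounded convergence gives
$\EXP{|x_i(k)-x_j(k)|}\to\EXP{|x_i^*-x_j^*|}>0$, so~\eqref{eqn:sum} forces
$\sum_k(\bar W_{ij}(k)+\bar W_{ji}(k))<\infty$. Thus
$\sum_k\bar W_S(k)<\infty$, and the infinite flow property of the expected
model implies $S=[m]$. In other words, $x^*$ is almost surely a multiple
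of~$e$.

Apply this with $x(t)=e_\ell$ for each of the countably many pairs $(t,\ell)$.
Almost surely, for all $t$, every column of $W(k)\cdots W(t)$ converges to a
multiple of $e$. Hence, the model is ergodic.
\end{proof}

\subsection{Necessary and Sufficient Conditions for Ergodicity}

\begin{theorem}[Infinite Flow Theorem of Touri and Nedi\'c]\label{thm:main}
For an independent random model with weak feedback property and a common
steady state $\pi>0$ in expectation, the following are equivalent:
\begin{enumerate}
\item[(a)] ergodicity of the model;
\item[(b)] infinite flow property of the model;
\item[(c)] infinite flow property of the expected model;
\item[(d)] ergodicity of the expected model.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lemma:necessary} gives (a)$\implies$(b) and (d)$\implies$(c).
Lemma~\ref{lemma:expected} gives (b)$\implies$(c) and (a)$\implies$(d).
Theorem~\ref{thm:sufficient} gives (c)$\implies$(a).
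\end{proof}

The description of the consensus value in~\cite{TN11} follows at once. Under
these equivalent conditions, $W(k)\cdots W(0)\to e\lambda^T$ almost surely for
a random stochastic vector $\lambda$, so every agent tends to $\lambda^Tx(0)$.
Multiplying by $\pi^T$ shows that $\lambda^T=\lim_k\pi^TW(k)\cdots W(0)$, and
taking expectations gives $\EXP{\lambda}=\pi$.

\section{Conclusion}\label{sec:conclusion}

We have derived the infinite flow theorem from the one-step decrease of the
function~\eqref{eqn:U}. Infinite flow played no part in~\eqref{eqn:sum}
and~\eqref{eqn:length}. Hence, for every independent model with weak feedback
property and a positive common steady state in expectation, the trajectories
have finite expected length. This strengthens the almost sure convergence
proved for these models in~\cite{TN12}.

The argument has two limitations, neither of which affects
Theorem~\ref{thm:main}. The constant in~\eqref{eqn:sum} is exponential in $m$,
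so the quadratic method of~\cite{TN11} remains better suited to estimating
convergence rates. Also, the finite family of slopes $\pi(S)$ comes from $\pi$
being the same at all times, and we make no claim about the time-varying
weight vectors treated in~\cite{TN14}.

\end{document}
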